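# The Least Possible Profit Estimation Bias in the Data-Driven Newsvendor Model, and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much bias can be removed from a data-driven estimate of expected Newsvendor profit, and at what cost. Siegel and Wagner (2023) showed that, for smooth demand, the in-sample profit of the Sample Average Approximation (SAA) order quantity is biased upward at order $1/n$, and they reduced the bias to $o(1/n)$. We give a closed-form adjustment, with no tuning parameter, whose absolute bias is at most $p\binom{n-1}{k-1}4^{1-n}\le p\,2^{1-n}$ times the mean absolute difference of two independent demands. Here $p$ is the unit price and $k$ is the rank of the SAA order quantity. The bound holds for every $n\ge2$ and every demand distribution with a finite mean, continuous or discrete. No estimator achieves a smaller constant, even when demand is known to be smooth. For bounded demand, we then derive the exact second-order trade-off between the exponential rate of the bias and the mean squared error. One consequence is that leave-one-out cross validation can be improved in both respects at once. In the exponential example of Siegel and Wagner, with 25 observations, the bias is $15.38$ before adjustment, $-0.18$ after their adjustment, and $8\times10^{-9}$ after ours.

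*Key words:* Newsvendor, minimax bias, order statistics, cross validation, data-driven

## 1. Introduction

In this paper we find the smallest bias with which the expected profit of a data-driven Newsvendor can be estimated, and we construct an estimator that attains it. The Newsvendor observes $n$ demands, orders the SAA quantity, and uses the same observations to forecast profit. Siegel and Wagner (2023, Theorems 1 and 2) showed that, for a smooth density $f$, the in-sample forecast is too high on average by

$$\frac{c}{nf(y^*)}\Big(1-\frac cp\Big)+o\Big(\frac1n\Big).\tag{1}$$

Here $c$ is the unit cost, $p$ is the unit price, and $y^*$ is the optimal order quantity. They subtracted an estimate of the leading term, which leaves a bias of $o(1/n)$.

That guarantee gives no bound at a given sample size. It requires a density and a bandwidth, and it excludes discrete demand, for which the authors left the theory open. It also does not say how far the bias could be reduced. We resolve each of these points.

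### 1.1. Contributions

Our main results are the following.

- **The least possible bias.** We give an explicit adjustment whose bias is exponentially small in $n$ for every demand distribution with a finite mean. We prove a lower bound over all estimators that matches it exactly at every $n\ge2$ (Theorem 2). We also find the exact minimax bias when the demand distribution lies between two given distribution functions, which includes bounded demand (Proposition 3).

- **The price of low bias.** For bounded demand and every feasible rate $\rho$, we find the smallest mean squared error, through order $n^{-2}$, that is compatible with a worst-case bias of $e^{-\rho n+o(n)}$ (Theorem 3). The lower bound covers all estimators, linear or not, that are not exponentially large. Unless $p=2c$, our explicit adjustment also has the least mean squared error, to this order, for its rate of bias.

- **Discrete demand.** Theorem 2, and the exact bias formula on which it rests (Theorem 1), apply without change to discrete demand. We also show that the covariance formula conjectured by Siegel and Wagner (2023) for this case does not hold in general.

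### 1.2. Literature Review

The closest work is Siegel and Wagner (2023), which follows the parametric analysis of Siegel and Wagner (2021). Iyengar et al. (2023) remove the first-order bias for a broad class of data-driven optimization methods, again leaving $o(1/n)$. Giessing and He (2019) study the corresponding optimism in quantile regression. Leave-one-out cross validation is unbiased for the profit obtained from $n-1$ observations, not $n$. Iyengar et al. (2024) compare it with in-sample evaluation, and Duchemin and Obozinski (2025) compute it for the quantile loss. We know of no earlier result that gives exponentially small bias for the SAA profit, or that determines the least possible bias.

Several of our tools come from earlier work. Besbes and Mouchtaki (2023, Proposition 1) write the expected cost of an order statistic policy as the integral of a polynomial in the distribution function. Theorem 1 combines this kind of representation with an identity of de Moivre (see Diaconis and Zabell 1991), and we regard it as a starting point. The use of polynomial degree to rule out unbiased estimation is due to Halmos (1946). Minimum-bias estimation for a binomial parameter, and its link to Chebyshev polynomials, goes back to Sirazhdinov (1956); for two-point demand, Proposition 3 is an instance of his problem. Paninski (2003) and Jiao and Han (2020) also treat bias through polynomial approximation.

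Theorem 3 uses the singular value decomposition of the Bernstein operator, which is classical (Derriennic 1981). Lee and Kennedy (2026) and Zhang and Amini (2026) use it in estimation problems with binomial observations. Lower bounds on variance under a bias constraint appear, for other models, in Derumigny and Schmidt-Hieber (2023) and Shah and Li (2026).

**Paper Outline:** Section 2 sets up the model. Section 3 finds the least possible bias, and Section 4 finds its price in mean squared error. Sections 5 and 6 treat exponential and discrete demand, and Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries

Fix $p>c>0$, and let $q\triangleq1-c/p$ and $v\triangleq q(1-q)$. Demand $X$ has distribution function $F$ and quantile function $Q(u)\triangleq\inf\{t:F(t)\ge u\}$, so that $y^*=Q(q)$. We use three classes of distributions:

- $\mathcal P$ contains all distributions on $[0,\infty)$ with a finite mean.
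- $\mathcal P_M$ contains all distributions on $[0,M]$.
- $\mathcal P_{\rm smooth}$ contains the members of $\mathcal P$ that meet the assumptions of Siegel and Wagner (2023): the support is an interval, all moments are finite, and the density has a bounded continuous derivative.

We measure dispersion by

$$G(F)\triangleq E|X-X'|=2\int_0^\infty F(t)[1-F(t)]\,dt,$$

where $X'$ is an independent copy of $X$. We write $I_A$ for the indicator of $A$, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, limits are taken as $n\to\infty$ with $p$ and $c$ fixed.

### 2.1. A Data Perspective

Let $X_1,\dots,X_n$, with $n\ge2$, be an i.i.d. sample from $F$ that is independent of $X$. Its order statistics are $X_{(1)}\le\dots\le X_{(n)}$. The SAA order quantity is $Y=X_{(k)}$, where $k=\lceil nq\rceil$. The quantity to be estimated and its naive estimate are

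$$\pi_{\rm true}\triangleq E_F\big(p\min\{X,Y\}-cY\big),\qquad \hat\pi_{\rm naive}\triangleq\frac1n\sum_{i=1}^n\big(p\min\{X_i,Y\}-cY\big).$$

An *estimator* on a class of distributions is any function $\hat\pi$ of the sample that is integrable under each member of the class. We write

$$\mathrm{Bias}_F(\hat\pi)\triangleq E_F(\hat\pi)-\pi_{\rm true},\qquad \mathrm{MSE}_F(\hat\pi)\triangleq E_F\big[(\hat\pi-\pi_{\rm true})^2\big].$$

### 2.2. A Spacings Perspective

Let $D_j\triangleq X_{(j+1)}-X_{(j)}$ for $0\le j\le n-1$, with $X_{(0)}=0$. On $\mathcal P_M$ we also set $D_n\triangleq M-X_{(n)}$. A weight vector $w=(w_0,\dots,w_n)$ defines the adjusted estimate

$$\hat\pi_w\triangleq\hat\pi_{\rm naive}-p\sum_{j=0}^nw_jD_j .$$

When no bound $M$ is given, we require $w_n=0$ and omit the last term.

Let $N(t)$ be the number of observations that are at most $t$. It equals $j$ on an interval of length $D_j$, and it is binomial with parameters $n$ and $F(t)$. Define

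$$b_{n,j}(u)\triangleq\binom nju^j(1-u)^{n-j},\qquad \mathcal B_nw\triangleq\sum_{j=0}^nw_jb_{n,j}.$$

Integrating over $[0,\infty)$, or over $[0,M]$ when $M$ is given, we have

$$\sum_jw_jD_j=\int w_{N(t)}\,dt,\qquad E_F\Big(\sum_jw_jD_j\Big)=\int(\mathcal B_nw)(F(t))\,dt.\tag{2}$$

## 3. The Least Possible Bias Is Exponentially Small

Section 3.1 gives the naive bias exactly. Section 3.2 states the optimal correction, Section 3.3 derives it, and Section 3.4 interprets it.

### 3.1. The Form of the Bias

Define

$$C_n\triangleq\binom{n-1}{k-1},\qquad\beta_n\triangleq\frac{k(n+1-k)}{n(n+1)},\qquad\phi_n(u)\triangleq C_nu^k(1-u)^{n+1-k}=\beta_nb_{n+1,k}(u).$$

Note that $\beta_n\to v$. Let $X_{j:n+1}$ be the $j$-th order statistic of a sample of size $n+1$.

**Theorem 1.** *For every $F\in\mathcal P$ and $n\ge2$,*

$$\mathrm{Bias}_F(\hat\pi_{\rm naive})=p\int_0^\infty\phi_n(F(t))\,dt=p\beta_n\,E_F\big(X_{k+1:n+1}-X_{k:n+1}\big).$$

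*If $Q$ is differentiable at the single point $q$, this equals $pvQ'(q)/n+o(1/n)$.*

When $Q'(q)=1/f(y^*)$, the last expression is (1). By Theorem 1 and Equation (2),

$$\mathrm{Bias}_F(\hat\pi_w)=p\int(\phi_n-\mathcal B_nw)(F(t))\,dt.\tag{3}$$

### 3.2. Correcting for the Bias

Let $B$ be binomial with parameters $2n-3$ and $1/2$, and define

$$w_j^*\triangleq(-1)^{j-k}\,\frac{\binom{n-1}{k-1}}{\binom nj}\,\big[I_{j\ge k}-P(B\le2j-2)\big],\qquad 0\le j\le n.\tag{4}$$

Then $w_0^*=w_n^*=0$, and our adjusted profit estimate is

$$\hat\pi^*\triangleq\hat\pi_{\rm naive}-p\sum_{j=1}^{n-1}w_j^*\big(X_{(j+1)}-X_{(j)}\big).$$

Our first main result follows from Propositions 1 and 2 below.

**Theorem 2.** *For every $n\ge2$ and every $F\in\mathcal P$,*

$$|\mathrm{Bias}_F(\hat\pi^*)|\le p\binom{n-1}{k-1}4^{1-n}\,G(F)\le p\,2^{1-n}\,G(F).$$

*The first constant is the best possible, even for smooth demand. With the minimum taken over all estimators,*

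$$\min_{\hat\pi}\ \sup_{F\in\mathcal P_{\rm smooth}}\frac{|\mathrm{Bias}_F(\hat\pi)|}{G(F)}=p\binom{n-1}{k-1}4^{1-n}.$$

### 3.3. The Derivation of the Correction

#### 3.3.1. Auxiliary Results to Prove Theorem 2.

For $d\ge1$, let $P_d(u)\triangleq2^{1-2d}\cos[d\arccos(2u-1)]$. This is a monic polynomial of degree $d$ with all its roots in $(0,1)$. Chebyshev's theorem (see DeVore and Lorentz 1993) states that

$$\max_{[0,1]}|P|\ \ge\ \max_{[0,1]}|P_d|=2^{1-2d}\quad\text{for every monic polynomial $P$ of degree $d$.}\tag{5}$$

Given $r_1,\dots,r_d\in[0,1]$, we define their *count* to be a sum $R$ of independent Bernoulli variables with means $1-r_1,\dots,1-r_d$. Lemma 1 identifies the count of the Chebyshev roots.

**Lemma 1.** *The count $R$ of the roots of $P_d$ satisfies*

$$P(R=j)=2^{1-2d}\binom{2d}{2j},\qquad P(R\le j)=2^{1-2d}\sum_{i\le2j}\binom{2d-1}{i}.$$

Lemma 2 shows that the roots of the polynomial in (3) can be placed anywhere in $[0,1]$, and it supplies the weights.

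**Lemma 2.** *Let $R$ be the count of $r_1,\dots,r_{n+1}\in[0,1]$, and set*

$$w_j=(-1)^{j-k}\frac{C_n}{\binom nj}\big[I_{j\ge k}-P(R\le j)\big].$$

*Then $\phi_n(u)-\mathcal B_nw(u)=(-1)^kC_n\prod_{i=1}^{n+1}(r_i-u)$.*

Lemma 3 isolates the part of the bias that no estimator can change.

**Lemma 3.** *Let $F_0,F_1\in\mathcal P$, let $F_\theta=(1-\theta)F_0+\theta F_1$, and let $\hat\pi$ be an estimator on $\{F_\theta:0\le\theta\le1\}$. Then $\mathrm{Bias}_{F_\theta}(\hat\pi)$ is a polynomial in $\theta$ of degree at most $n+1$. Its coefficient of $\theta^{n+1}$ is*

$$(-1)^{n+1-k}\,pC_n\int_0^\infty[F_1(t)-F_0(t)]^{n+1}dt.$$

#### 3.3.2. Main Propositions.

The next two propositions give the two halves of Theorem 2.

**Proposition 1.** *For every $F\in\mathcal P$,*

$$\mathrm{Bias}_F(\hat\pi^*)=(-1)^{n+k}pC_n\int_0^\infty F(t)[1-F(t)]\,P_{n-1}(F(t))\,dt.$$

*Hence $|\mathrm{Bias}_F(\hat\pi^*)|\le pC_n4^{1-n}G(F)$.*

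**Proposition 2.** *If an estimator satisfies $|\mathrm{Bias}_F(\hat\pi)|\le K\,G(F)$ for all $F\in\mathcal P_{\rm smooth}$, then $K\ge pC_n4^{1-n}$.*

The same lemmas give the exact answer when the Newsvendor has prior information about demand.

**Proposition 3.** *Let $F_0\le F_1$ belong to $\mathcal P$. Let $\mathcal F$ be any class that contains all mixtures of $F_0$ and $F_1$, and whose members all satisfy $F_0\le F\le F_1$. Then*

$$\min_{\hat\pi}\ \sup_{F\in\mathcal F}|\mathrm{Bias}_F(\hat\pi)|=\frac{pC_n}{2^{2n+1}}\int_0^\infty[F_1(t)-F_0(t)]^{n+1}dt.$$

*In particular, the minimax bias on $\mathcal P_M$ is $pMC_n2^{-2n-1}$.*

Since $G(F)\le M/2$ on $\mathcal P_M$, the estimator $\hat\pi^*$ comes within a factor of four of the last value without knowing $M$.

### 3.4. Interpretation of the Correction

By Theorem 1, one more observation would allow the bias to be estimated unbiasedly by a single spacing. The weights (4) imitate that spacing by an alternating sum of the available ones. Alternating corrections often have very large coefficients, but these are at most one in absolute value and decay away from rank $k$.

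**Lemma 4.** *Let $l$ be the distance from $j$ to the set $\{k-1,k\}$. Then*

$$|w_j^*|\le\exp\Big(-\frac{2\lfloor l^2/2\rfloor}{n+1}\Big).$$

*If $q\ne1/2$, there are constants $K,\gamma>0$ such that $|w^*_j|\le Ke^{-\gamma|j-k|}$ for all $n$ and $j$. In that case $\sum_jw_j^*\to v$ and $\sum_j(w_j^*)^2\to v^2/|1-2q|$.*

To turn this into a statement about variability, write $X_i=Q(U_i)$ with $U_1,\dots,U_n$ i.i.d. uniform on $(0,1)$. Let $S_0,\dots,S_n$ be the spacings of the $U_i$ in $[0,1]$. They are uniformly distributed on the simplex, so

$$E\Big(\sum_jw_jS_j\Big)=\frac{\sum_jw_j}{n+1},\qquad\mathrm{Var}\Big(\sum_jw_jS_j\Big)=\frac{(n+1)\sum_jw_j^2-(\sum_jw_j)^2}{(n+1)^2(n+2)}.\tag{6}$$

**Lemma 5.** *Suppose that $E(X^2)<\infty$ and that $Q$ is continuously differentiable near $q$.*

*(a) For each $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, $\|D_j-Q'(q)S_j\|_2\le\varepsilon/n$ whenever $|j-k|\le\delta n$.*

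*(b) If $\max_{|j-k|>\delta n}|w_j|=O(n^{-2})$ for each $\delta>0$, then*

$$\Big\|\sum_jw_jD_j-Q'(q)\sum_jw_jS_j\Big\|_2=o\Big(\frac{1+\sum_j|w_j|}n\Big).$$

It follows that the correction is negligible on the $n^{-1/2}$ scale of ordinary sampling error.

**Proposition 4.** *Under the assumptions of Lemma 5, $\|\hat\pi^*-\hat\pi_{\rm naive}\|_2$ is $O(1/n)$ if $q\ne1/2$, and is $o(n^{-1/2})$ if $q=1/2$.*

Unlike Theorem 2, this proposition needs a condition on $Q$. We make no such claim when $Q$ jumps at $q$.

## 4. Lower Bias Has an Exact Price in Mean Squared Error

We now find the cost of the correction at the next order, and we ask whether any other estimator pays less. Throughout this section, $M$ is fixed.

### 4.1. The Form of the Trade-Off

Call $F\in\mathcal P_M$ *regular* if $Q$ is twice continuously differentiable near $q$ and $Q'(q)>0$. This holds when $F$ has a positive, continuously differentiable density near $y^*$. Let $\lambda_F\triangleq pvQ'(q)$, which is the coefficient of $1/n$ in (1).

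For $\rho>0$, let $\mathcal E(\rho)$ be the set of sequences of estimators $(\hat\pi_n)$ such that

$$\sup_{F\in\mathcal P_M}|\mathrm{Bias}_F(\hat\pi_n)|\le e^{-\rho n+o(n)},\qquad\sup_{F\in\mathcal P_M}E_F|\hat\pi_n|\le e^{o(n)}.$$

The second condition is mild, because $|\pi_{\rm true}|\le pM$. By Proposition 3 and Stirling's formula, $\mathcal E(\rho)$ is empty when $\rho$ exceeds

$$\rho_{\max}\triangleq\ln4+q\ln q+(1-q)\ln(1-q).$$

We have $\rho_{\max}\ge\ln2$, with equality only at $q=1/2$.

The function $J(s)\triangleq\frac12[(1+s)\ln(1+s)+(1-s)\ln(1-s)]$ increases from $0$ to $\ln2$ on $[0,1]$. Let $s_\rho$ solve $J(s_\rho)=\min\{\rho,\ln2\}$, and define

$$V(\rho)\triangleq\frac2\pi\int_0^{y_\rho}\frac{dy}{1+(1-2q)^2y^2},\qquad y_\rho\triangleq\frac{s_\rho}{\sqrt{(4v-s_\rho^2)^+}}\in(0,\infty].\tag{7}$$

Our benchmark is leave-one-out cross validation,

$$\hat\pi_{\rm CV}\triangleq\frac1n\sum_{i=1}^n\big(p\min\{X_i,Y_{-i}\}-cY_{-i}\big),$$

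where $Y_{-i}$ is the SAA order quantity computed without $X_i$. Define

$$\mathrm{Excess}_F(\hat\pi)\triangleq\frac{n^2}{\lambda_F^2}\big[\mathrm{MSE}_F(\hat\pi)-\mathrm{MSE}_F(\hat\pi_{\rm CV})\big].$$

Our second main result rests on Propositions 5 and 6 below.

**Theorem 3.** *Let $0<\rho\le\rho_{\max}$.*

*(a) Every sequence in $\mathcal E(\rho)$ satisfies, at every regular $F$,*

$$\liminf_{n\to\infty}\mathrm{Excess}_F(\hat\pi_n)\ge V(\rho)-1.$$

*(b) If $V(\rho)<\infty$, then for each $\varepsilon>0$ there is a single sequence in $\mathcal E(\rho)$ that satisfies, at every regular $F$,*

$$\lim_{n\to\infty}\mathrm{Excess}_F(\hat\pi_n)\le V(\rho)-1+\varepsilon.$$

*(c) If $q\ne1/2$, then $\hat\pi^*$ belongs to $\mathcal E(\rho_{\max})$ and attains the bound in (a) at every regular $F$:*

$$\lim_{n\to\infty}\mathrm{Excess}_F(\hat\pi^*)=\frac1{|1-2q|}-1=V(\rho_{\max})-1.$$

### 4.2. The Derivation of the Trade-Off

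#### 4.2.1. Auxiliary Results to Prove Theorem 3.

Lemma 6 shows that cross validation is itself a correction by one spacing.

**Lemma 6.** *Let $k'=\lceil(n-1)q\rceil$. Then $\hat\pi_{\rm CV}=\hat\pi_{\rm naive}-p\nu_nD_{k'}$, where $\nu_n=(1-q)k'/n+(q-k'/n)^+\to v$.*

Call a sequence of weight vectors *localized* if $\sup_{n,j}(1+|j-k|)^r|w_j|<\infty$ for every $r$. Lemma 7 shows that the price of a localized correction is governed by the sum of its squared weights.

**Lemma 7.** *Let $F$ be regular and let $w$ be localized. Then*

$$n^2\,\mathrm{Var}\Big(\sum_jw_jD_j\Big)=Q'(q)^2\sum_jw_j^2+o(1).$$

*If also $\sum_jw_j\to v$ and $\sum_jw_j^2\to v^2V_0$, then $\mathrm{Excess}_F(\hat\pi_w)\to V_0-1$.*

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$; they satisfy $|L_m|\le\sqrt{2m+1}$ there. Let $h_{d,0},\dots,h_{d,d}$ be the orthonormal polynomials for counting measure on $\{0,\dots,d\}$, viewed as vectors. All leading coefficients are taken to be positive. Lemma 8 is the classical decomposition mentioned in Section 1.2, and we include its short proof.

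**Lemma 8.** *For $0\le m\le d$,*

$$\mathcal B_dh_{d,m}=\sigma_{d,m}L_m,\qquad\sigma_{d,m}\triangleq\frac{d!}{\sqrt{(d-m)!\,(d+m+1)!}}.$$

*The numbers $\sigma_{d,m}$ decrease in $m$. If $d\to\infty$ and $m/d\to s$, then $\sigma_{d,m}=e^{-dJ(s)+o(d)}$.*

Define the $(n+2)\times(n+1)$ matrix $\Lambda$ by

$$(\Lambda w)_j\triangleq\frac{jw_{j-1}+(n+1-j)w_j}{n+1},\qquad0\le j\le n+1.$$

It raises the degree of a Bernstein representation, in the sense that $\mathcal B_{n+1}\Lambda=\mathcal B_n$. The matrices $A\triangleq\Lambda\Lambda^\top$ and $\tilde A\triangleq\Lambda^\top\Lambda$ are symmetric and tridiagonal. For a function $\psi(a)$ on $[0,2]$, let

$$\mathcal I[\psi]\triangleq\frac1\pi\int_0^\pi\psi\big(1-4v\sin^2(\omega/2)\big)\,d\omega.$$

**Lemma 9.** *Let $a_m\triangleq(n+1-m)(n+2+m)/(n+1)^2$. Thus $a_m\in[0,2]$ and $a_m=1-(m/n)^2+O(1/n)$, uniformly in $0\le m\le n+1$.*

*(a) For $m\le n$, we have $\Lambda h_{n,m}=\sqrt{a_m}\,h_{n+1,m}$ and $\Lambda^\top h_{n+1,m}=\sqrt{a_m}\,h_{n,m}$. Also $\Lambda^\top h_{n+1,n+1}=0$.*

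*(b) If $\psi$ is infinitely differentiable, then for each $r$ the $(i,j)$ entries of $\psi(A)$ and $\psi(\tilde A)$ are at most $K_r(1+|i-j|)^{-r}$ in absolute value, with $K_r$ independent of $n$.*

*(c) If $\psi$ is continuous, then $\psi(A)_{kk}\to\mathcal I[\psi]$.*

Lemma 10 lets the lower bound cover nonlinear estimators. It says that a statistic whose mean is nearly zero under every distribution is nearly uncorrelated with any spacing sum whose weights have low degree.

**Lemma 10.** *Let $0<s'<s''<1$. Suppose that the statistics $\Delta=\Delta_n$ satisfy*

$$\sup_{F\in\mathcal P_M}|E_F\Delta|\le e^{-nJ(s'')+o(n)},\qquad\sup_{F\in\mathcal P_M}E_F|\Delta|\le e^{o(n)}.$$

*Let $z_j$ be a polynomial in $j$ of degree at most $s'n+O(1)$, with $\max_{0\le j\le n}|z_j|\le e^{o(n)}$. Then $\mathrm{Cov}_F(\Delta,\sum_jz_jD_j)$ is exponentially small, uniformly over $F\in\mathcal P_M$.*

#### 4.2.2. Main Propositions.

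For $0<s_1<s_2<1$, an *$(s_1,s_2)$-cutoff* is an infinitely differentiable function $\chi:[0,2]\to[0,1]$ that equals $0$ on $[0,1-s_2^2]$ and equals $1$ on $[1-s_1^2,2]$. Let $e_k$ be the coordinate vector with index $k$, and define

$$w^\chi\triangleq\beta_n\Lambda^\top\psi(A)e_k,\qquad\psi(a)\triangleq\chi(a)/a,\quad\psi(0)\triangleq0.\tag{8}$$

**Proposition 5.** *Let $\chi$ be an $(s_1,s_2)$-cutoff. Then $w^\chi$ is localized, and it is a polynomial in $j$ of degree at most $s_2n+O(1)$. The estimators $\hat\pi_{w^\chi}$ belong to $\mathcal E(J(s_1))$, and at every regular $F$,*

$$\mathrm{Excess}_F(\hat\pi_{w^\chi})\to\mathcal I[\chi^2/a]-1.$$

**Proposition 6.** *If $(\hat\pi_n)\in\mathcal E(\rho)$, $F$ is regular, and $0<s_1<s_\rho$, then*

$$\liminf_{n\to\infty}\mathrm{Excess}_F(\hat\pi_n)\ge\mathcal I\big[I_{a\ge1-s_1^2}/a\big]-1.$$

### 4.3. Comparison with Cross Validation

As $\rho\downarrow0$, we have $V(\rho)\sim\pi^{-1}\sqrt{2\rho/v}$. Thus $V(\rho)<1$ on an interval of positive rates. For those rates, Theorem 3(b) gives an estimator whose worst-case bias is exponentially small and whose mean squared error, at each regular $F$, is eventually below that of leave-one-out cross validation. The bias of cross validation can be of exact order $n^{-2}$, as Section 5 shows.

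For $q\ne1/2$, the price stops rising at $\rho=J(2\sqrt v)$. Beyond that rate, further bias reduction is free at order $n^{-2}$. For $q=1/2$ we have $V(\rho_{\max})=\infty$, so the optimal rate of bias costs more than any constant multiple of $n^{-2}$. The exceptional status of $q=1/2$ in Proposition 4 is therefore a feature of the problem itself.

## 5. Exact Results for an Exponential Distribution of Demand

Exponential demand allows the competing estimators to be compared without simulation. In our notation, the estimator of Siegel and Wagner (2023) with bandwidth $m$ is

$$\hat\pi_{\rm SW}=\hat\pi_{\rm naive}-\frac{pv}{2m}\big(X_{(k+m)}-X_{(k-m)}\big).$$

The first formula below is from their Proposition 4.

**Proposition 7.** *Let $F$ be exponential with mean $\mu$, let $n\ge3$ be odd, and let $nq$ be an integer. Then*

$$\mathrm{Bias}_F(\hat\pi_{\rm naive})=\frac{pq\mu}{n+1},\qquad\mathrm{Bias}_F(\hat\pi_{\rm SW})=\frac{pq\mu}{n+1}-\frac{pv\mu}{2m}\sum_{j=k-m}^{k+m-1}\frac1{n-j},$$

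$$\mathrm{Bias}_F(\hat\pi_{\rm CV})=-\frac{pq\mu}{n(n+1)},\qquad\mathrm{Bias}_F(\hat\pi^*)=\frac{(-1)^k\,p\mu\,C_n4^{1-n}}{n(n-2)}.$$

The table evaluates these formulas at the values used by Siegel and Wagner: $\mu=200$, $p=5$, $c=3$, $n=25$, and $m=2$.

| Estimator | Bias |
|---|---|
| Naive | $15.38$ |
| Leave-one-out cross validation | $-0.62$ |
| Siegel and Wagner (2023) | $-0.18$ |
| $\hat\pi^*$ | $8.1\times10^{-9}$ |

The table concerns bias only. The estimator $\hat\pi^*$ pays the second-order price given in Theorem 3(c), and the weights (8) offer a lower price in exchange for a slower exponential rate.

## 6. Consequences for Discrete Demand Distributions

For discrete demand, the naive bias is not of order $1/n$.

**Proposition 8.** *Let $F\in\mathcal P$ be supported on the integers, and suppose that $F(x)=q$ for exactly $\ell\ge0$ integers $x$. Then, for some $\gamma>0$,*

$$\mathrm{Bias}_F(\hat\pi_{\rm naive})=p\sum_{x=0}^\infty\phi_n(F(x))=p\ell\sqrt{\frac v{2\pi n}}\,[1+o(1)]+O(e^{-\gamma n}).$$

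Siegel and Wagner (2023) conjectured that the discrete bias takes the form $p\,\mathrm{Cov}[Y,F(Y)]$. This can fail even asymptotically. Let $P(X=0)=q$ and $P(X=1)=1-q$. Then $F(Y)=q+(1-q)Y$, and $P(Y=1)\to1/2$ by the central limit theorem. Hence $p\,\mathrm{Cov}[Y,F(Y)]\to c/4$, whereas the bias tends to zero by Proposition 8.

Theorem 2 needs no modification. With $p=5$, $c=3$, and $n=25$, it bounds the absolute bias of $\hat\pi^*$ by $1.2\times10^{-7}$ for every distribution on $\{0,\dots,10\}$. For two such distributions, the simulated residual biases reported for the covariance adjustment are $-0.030$ and $-0.104$.

## 7. Conclusion

The expected profit of the SAA order quantity has no unbiased estimator, even for smooth demand, but the unavoidable bias is exponentially small. We found its exact value at each sample size and attained it with an explicit sum of spacings that serves continuous and discrete demand alike. For bounded demand that is smooth near the optimal order quantity, we also found the exact second-order cost of every feasible exponential rate of bias.

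We leave two questions open. When $p=2c$, the optimal rate of bias costs more than order $n^{-2}$ in mean squared error, and we have not determined the exact order. For the contextual Newsvendor, the order quantity is no longer an order statistic, and our arguments do not give the least possible bias.

## Appendix. Proofs

**Proof of Theorem 1.** For $x,y\ge0$,

$$p\min\{x,y\}-cy=p\int_0^\infty I_{y>t}\,(q-I_{x\le t})\,dt.\tag{9}$$

The events $Y>t$, $N(t)<k$, and $N(t)<nq$ coincide. Since $E(Y)<\infty$, Equation (9) and Fubini's theorem give

$$\hat\pi_{\rm naive}=p\int_0^\infty I_{N(t)<k}\Big(q-\frac{N(t)}n\Big)dt=\sum_jg_jD_j,\qquad g_j\triangleq p\Big(q-\frac jn\Big)^+,\tag{10}$$

and $\pi_{\rm true}=p\int_0^\infty P(N(t)<k)\,[q-F(t)]\,dt$. The bias is therefore the integral over $t$ of $\frac pn\sum_{j<k}(nu-j)b_{n,j}(u)$, evaluated at $u=F(t)$. Because

$$(nu-j)b_{n,j}(u)=(1-u)\big[(j+1)b_{n,j+1}(u)-jb_{n,j}(u)\big],$$

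the sum telescopes to $k(1-u)b_{n,k}(u)=n\phi_n(u)$. This proves the first equality. The second holds because $b_{n+1,k}(F(t))=P(X_{k:n+1}\le t<X_{k+1:n+1})$.

For the expansion, write $b=b_{n+1,k}$. The $j$-th of $n+1$ uniform order statistics has density $(n+1)b_{n,j-1}$, and $b'=(n+1)(b_{n,k-1}-b_{n,k})$. Hence the expected spacing is $-\int_0^1Qb'$. Write $Q(u)=Q(q)+Q'(q)(u-q)+r(u)$. Since $b(0)=b(1)=0$ and $\int_0^1b=1/(n+2)$, the expected spacing equals

$$\frac{Q'(q)}{n+2}-\int_0^1rb'.$$

Given $\varepsilon>0$, choose $\delta$ so that $|r(u)|\le\varepsilon|u-q|$ for $|u-q|\le\delta$. The function $b$ is at most $1$ and is unimodal with mode $k/(n+1)$, so

$$\int_0^1|u-q|\,|b'(u)|\,du\le\frac1{n+2}+2\Big|\frac k{n+1}-q\Big|=O(1/n).$$

On $|u-q|>\delta$, Hoeffding's inequality shows that $b'$ is uniformly exponentially small, and $r$ is integrable. Thus $\int_0^1rb'=o(1/n)$. Since $\beta_n\to v$, the expansion follows. □

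**Proof of Lemma 1.** For any $r_1,\dots,r_d\in[0,1]$ with count $R$, expanding the factors $u-r_i=(1-r_i)u-r_i(1-u)$ gives

$$\prod_{i=1}^d(u-r_i)=\sum_{j=0}^d(-1)^{d-j}P(R=j)\,u^j(1-u)^{d-j}.\tag{11}$$

Setting $u=\cos^2\theta$, we also have

$$2^{2d-1}P_d(u)=\mathrm{Re}\,(\cos\theta+\mathrm i\sin\theta)^{2d}=\sum_{j=0}^d(-1)^{d-j}\binom{2d}{2j}u^j(1-u)^{d-j}.$$

The polynomials $u^j(1-u)^{d-j}$ are linearly independent, so the first formula follows. The second follows from $\binom{2d}{2i}=\binom{2d-1}{2i-1}+\binom{2d-1}{2i}$. □

**Proof of Lemma 2.** Let $\alpha_j=I_{j\ge k}-P(R\le j)$. Then $\alpha_{-1}=\alpha_{n+1}=0$ and $\alpha_j-\alpha_{j-1}=I_{j=k}-P(R=j)$. Multiplying by $u+(1-u)$, we obtain

$$\begin{aligned}\mathcal B_nw(u)&=C_n\sum_{j=0}^n(-1)^{j-k}\alpha_j\,u^j(1-u)^{n-j}\\&=C_n\sum_{j=0}^{n+1}(-1)^{j-k}(\alpha_j-\alpha_{j-1})\,u^j(1-u)^{n+1-j}\\&=\phi_n(u)-(-1)^kC_n\sum_{j=0}^{n+1}(-1)^jP(R=j)\,u^j(1-u)^{n+1-j}.\end{aligned}$$

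By (11), the last sum is $\prod_i(r_i-u)$. □

**Proof of Lemma 3.** By Theorem 1,

$$\mathrm{Bias}_{F_\theta}(\hat\pi)=E_{F_\theta}(\hat\pi-\hat\pi_{\rm naive})+p\int_0^\infty\phi_n(F_\theta(t))\,dt.$$

Expanding the $n$-fold product of $F_\theta$ shows that the first term is a polynomial in $\theta$ of degree at most $n$. The integrand in the second term is a polynomial in $\theta$. Its coefficients are bounded by a constant times $(1-F_0)+(1-F_1)$, so they are integrable. Its coefficient of $\theta^{n+1}$ is $(-1)^{n+1-k}C_n(F_1-F_0)^{n+1}$. □

**Proof of Proposition 1.** Apply Lemma 2 to the points $0$, $1$, and the $n-1$ roots of $P_{n-1}$. Their count is $1+R'$, where $R'$ is the count of the roots of $P_{n-1}$. By Lemma 1, $P(1+R'\le j)=P(B\le2j-2)$, so the weights are those in (4). Hence

$$\phi_n(u)-\mathcal B_nw^*(u)=(-1)^{n+k}C_n\,u(1-u)P_{n-1}(u).$$

Equation (3) gives the formula. The bound follows from $|P_{n-1}|\le2^{3-2n}$ and $\int F(1-F)=G(F)/2$. □

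**Proof of Proposition 2.** Let $H$ be the distribution with density $x^2e^{-x}/2$ on $[0,\infty)$. For $\ell>0$, set $F_1(t)=H(t)$ and $F_0(t)=H(t-\ell)$. Every mixture $F_\theta$ belongs to $\mathcal P_{\rm smooth}$. A draw from $F_\theta$ is a draw from $H$ plus $\ell$ times an independent Bernoulli variable with mean $1-\theta$. Therefore

$$G(F_\theta)\le2\theta(1-\theta)\ell+G(H).$$

Moreover, $\int_0^\ell H^{n+1}\le\int_0^\infty(F_1-F_0)^{n+1}\le\ell$, so the middle integral is asymptotic to $\ell$ as $\ell\to\infty$.

Keep $n$ fixed and let $\ell\to\infty$. By Lemma 3, the functions $\theta\mapsto\mathrm{Bias}_{F_\theta}(\hat\pi)/\ell$ are polynomials of degree at most $n+1$. By hypothesis they are uniformly bounded on $[0,1]$, so a subsequence converges coefficientwise. The limit $\Psi$ has degree $n+1$ and leading coefficient $\pm pC_n$, and it satisfies $|\Psi(\theta)|\le2K\theta(1-\theta)$ on $[0,1]$.

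Thus $\Psi(\theta)/[\theta(1-\theta)]$ is a polynomial of degree $n-1$, with leading coefficient $\pm pC_n$, that is bounded by $2K$ on $[0,1]$. By (5), $2K\ge pC_n2^{3-2n}$. □

Theorem 2 follows from Propositions 1 and 2 together with $C_n\le2^{n-1}$.

**Proof of Proposition 3.** The lower bound follows from Lemma 3 and (5) with $d=n+1$.

For the upper bound, let $x_1,\dots,x_{n+1}$ be the roots of $P_{n+1}$, and set $r_i(t)=F_0(t)+x_i[F_1(t)-F_0(t)]$. Let $w(t)$ be the corresponding weights from Lemma 2, and define

$$\hat\pi=\hat\pi_{\rm naive}-p\int_0^\infty w_{N(t)}(t)\,dt.$$

We have $|w_j(t)|\le C_n$ for all $j$, and $|w_n(t)|=C_n\prod_i[1-r_i(t)]\le C_n[1-F_0(t)]$. For $F\in\mathcal F$, we also have $P(N(t)<n)\le n[1-F_0(t)]$. Hence $E|w_{N(t)}(t)|$ is integrable in $t$. Fubini's theorem, Theorem 1, and Lemma 2 give

$$\mathrm{Bias}_F(\hat\pi)=(-1)^kpC_n\int_0^\infty\prod_{i=1}^{n+1}[r_i(t)-F(t)]\,dt.$$

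For each $t$, we can write $F(t)=F_0(t)+x[F_1(t)-F_0(t)]$ with $x\in[0,1]$. The product then has absolute value $[F_1(t)-F_0(t)]^{n+1}|P_{n+1}(x)|$, and $|P_{n+1}(x)|\le2^{-2n-1}$.

For $\mathcal P_M$, take $F_0$ and $F_1$ to be the point masses at $M$ and $0$, respectively. □

**Proof of Lemma 4.** Let $R=1+R'$, as in the proof of Proposition 1. Then $P(R=i)=2^{3-2n}\binom{2n-2}{2i-2}$, and $R$ is symmetric about $(n+1)/2$. For $0\le i\le n-1$, the ratio

$$\varrho_i\triangleq\frac{P(R=i)}{P(R=i+1)}=\frac{2i(2i-1)}{(2n-2i)(2n-2i-1)}$$

is nondecreasing in $i$. Summing over $i\le j$ gives $P(R\le j)\le\varrho_jP(R\le j+1)$.

Let $\theta_j=(j+1)/(n-j)=\binom nj/\binom n{j+1}$. If $\theta_j<1$, then $\varrho_j\le\theta_j^2$. In all cases, therefore, $P(R\le j)\le\min\{1,\theta_j^2\}P(R\le j+1)$. With $\tau_j=P(R\le j)/\binom nj$ and $\eta_j=\min\{\theta_j,1/\theta_j\}$, this reads $\tau_j\le\eta_j\tau_{j+1}$.

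By (4) and symmetry, $|w_j^*|=C_n\tau_j$ for $j<k$, and $|w_j^*|=C_n\tau_{n-j}$ for $j\ge k$. Since $\eta_{n-1-j}=\eta_j$,

$$|w_j^*|\le\eta_j|w_{j+1}^*|\quad(j\le k-2),\qquad|w_{j+1}^*|\le\eta_j|w_j^*|\quad(j\ge k).$$

The central weights satisfy $|w^*_{k-1}|\le(n+1-k)/n\le1$ and $|w_k^*|\le k/n\le1$. Next, $\theta_j=(1+x)/(1-x)$ with $x=(2j+1-n)/(n+1)$, so $\eta_j\le e^{-2|x|}$. Pairing terms from the two ends shows that the sum of $|2j+1-n|$ over any $l$ consecutive values of $j$ is at least $\lfloor l^2/2\rfloor$. This proves the first bound.

Now let $q\ne1/2$. For small $\delta$ and large $n$, $\eta_j$ is bounded away from $1$ on $|j-k|\le\delta n$. This gives geometric decay in that range, and the first bound gives it outside that range.

Finally, $R/n\to1/2$ in probability. If $q<1/2$, then for each fixed integer $i$,

$$w^*_{k+i}\to q\Big(\frac{-q}{1-q}\Big)^iI_{i\ge0}.$$

If $q>1/2$, then $w^*_{k-1-i}$ has the same limit with $q$ and $1-q$ interchanged. Dominated convergence and summation of the geometric series give the two stated limits. □

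**Proof of Lemma 5.** (a) Choose $\delta$ so that $[q-2\delta,q+2\delta]\subset(0,1)$ and $|Q'-Q'(q)|\le\varepsilon/2$ on this interval. Let $|j-k|\le\delta n$. By Hoeffding's inequality, $U_{(j)}$ and $U_{(j+1)}$ lie in the interval except on an event of exponentially small probability, uniformly in $j$.

Outside that event, $|D_j-Q'(q)S_j|\le\varepsilon S_j/2$, and $\|S_j\|_2\le\sqrt2/n$. On that event we use the Cauchy–Schwarz inequality, for which a uniform bound on $E(D_j^4)$ suffices. At least $n-j$ observations are at least $X_{(j+1)}\ge D_j$, so

$$\binom{n-j}4E(D_j^4)\le E\sum_{i_1<i_2<i_3<i_4}X_{i_1}X_{i_2}X_{i_3}X_{i_4}=\binom n4(EX)^4.$$

Since $n-j$ is at least a positive multiple of $n$, this is the required bound.

(b) By (a), the indices with $|j-k|\le\delta n$ contribute at most $\varepsilon\sum_j|w_j|/n$. The $S_j$ sum to $1$. The $D_j$ sum to $M$ or to $X_{(n)}$, and $\|X_{(n)}\|_2\le\sqrt{nE(X^2)}$. The remaining indices therefore contribute $O(n^{-3/2})$. □

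**Proof of Proposition 4.** By Theorems 1 and 2, the mean of $\hat\pi^*-\hat\pi_{\rm naive}$ is $O(1/n)$. Lemma 4 shows that Lemma 5(b) applies. With (6), it bounds the standard deviation by

$$\frac{pQ'(q)\|w^*\|}n+o\Big(\frac{1+\sum_j|w_j^*|}n\Big).$$

By Lemma 4, both $\|w^*\|^2$ and $\sum_j|w_j^*|$ are $O(\sqrt n)$, and both are $O(1)$ when $q\ne1/2$. □

**Proof of Lemma 6.** Apply (9) at a level $t$ with $N(t)=j$. If $X_i\le t$, then $Y_{-i}>t$ exactly when $j\le k'$. If $X_i>t$, then $Y_{-i}>t$ exactly when $j<k'$. The coefficient of $D_j$ in $\hat\pi_{\rm CV}$ is thus $p(q-j/n)$ for $j<k'$, is $-p(1-q)k'/n$ for $j=k'$, and is $0$ for $j>k'$. Since $k'\in\{k-1,k\}$, comparison with (10) gives the result. □

**Proof of Lemma 7.** Let $W=\sum_jw_jD_j$. Lemma 5(b) and (6) give the variance formula, and also $nE(W)=Q'(q)\sum_jw_j+o(1)$. We claim that there is a constant $\kappa$, not depending on $w$, such that

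$$n^2\,\mathrm{Cov}(\hat\pi_{\rm naive},W)=\kappa\sum_jw_j+o(1).\tag{12}$$

Demand is bounded and $w$ is localized, so indices with $|j-k|>n^{1/4}$ are negligible. It suffices to prove that $n^2\mathrm{Cov}(\hat\pi_{\rm naive},D_j)\to\kappa$ uniformly over $|j-k|\le n^{1/4}$. All estimates below are uniform over this range.

Define

$$T_j\triangleq p\sum_{i=0}^{j-1}\Big(q-\frac in\Big)D_i=\frac pn\sum_{i=1}^{j-1}X_{(i)}+p\Big(q-\frac{j-1}n\Big)X_{(j)}.$$

By (10), $T_k=\hat\pi_{\rm naive}$. The difference $T_j-T_k$ contains at most $n^{1/4}$ spacings. Each has a coefficient of $O(n^{-3/4})$ and, by Lemma 5(a), an $L^2$ norm of $O(1/n)$. Hence $\mathrm{Cov}(T_j-T_k,D_j)=O(n^{-5/2})$.

Given $U_{(j)}=u$, the smaller and the larger uniforms form independent uniform samples on $(0,u)$ and $(u,1)$. Thus $T_j$ and $D_j$ are conditionally independent, and their covariance equals the covariance of their conditional means. With $\bar Q(u)=u^{-1}\int_0^uQ$,

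$$E(T_j\mid U_{(j)}=u)=pq\,\bar Q(u)+O(n^{-3/4})\quad\text{uniformly in }u.$$

Since $Q$ is bounded, and twice continuously differentiable near $q$, we have $|Q(u')-Q(u)-Q'(u)(u'-u)|\le K(u'-u)^2$ for $u$ near $q$ and all $u'\in(0,1)$. Given $U_{(j)}=u$, the spacing $S_j$ has mean $(1-u)/(n-j+1)$ and second moment $O(n^{-2})$. Therefore

$$(n-j+1)\,E(D_j\mid U_{(j)}=u)=(1-u)Q'(u)+O(1/n)$$

uniformly for $u$ near $q$. The left side is at most $nM$ for every $u$.

The variable $U_{(j)}$ has mean $q+O(n^{-3/4})$ and variance $[v+o(1)]/n$. It leaves any fixed neighborhood of $q$ with exponentially small probability. We may therefore linearize the last two displays at $u=q$, with errors of $o(n^{-1/2})$ in $L^2$. This gives

$$\mathrm{Cov}(T_j,D_j)=\frac{pq\,\bar Q'(q)\,[(1-q)Q''(q)-Q'(q)]}{n-j+1}\cdot\frac vn+o(n^{-2}).$$

This proves (12), with $\kappa=pq^2\bar Q'(q)[(1-q)Q''(q)-Q'(q)]$.

Under the additional assumptions on $w$, Theorem 1 gives $\mathrm{Bias}_F(\hat\pi_w)=o(1/n)$. Hence

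$$\mathrm{MSE}_F(\hat\pi_w)=\mathrm{Var}(\hat\pi_{\rm naive})+\frac{\lambda_F^2V_0-2p\kappa v}{n^2}+o(n^{-2}).$$

By Lemma 6, the same formula holds for $\hat\pi_{\rm CV}$ with $V_0=1$. Subtracting completes the proof. □

**Proof of Lemma 8.** The operator $\mathcal B_d$ sends $j(j-1)\cdots(j-m+1)$ to $\frac{d!}{(d-m)!}u^m$. Its adjoint, given by $(\mathcal B_d^*\varphi)_j=\int_0^1\varphi\,b_{d,j}$, sends $u^m$ to $\frac{d!}{(d+m+1)!}(j+1)\cdots(j+m)$. Both operators therefore preserve degree.

It follows that $\mathcal B_dh_{d,m}$ has degree $m$ and is orthogonal to all polynomials of lower degree. So it equals $\sigma L_m$ for some $\sigma>0$. In the same way $\mathcal B_d^*L_m$ is a multiple of $h_{d,m}$, and by adjointness the multiple is also $\sigma$. Comparing leading coefficients in $\mathcal B_d^*\mathcal B_dh_{d,m}=\sigma^2h_{d,m}$ gives $\sigma=\sigma_{d,m}$.

Finally, $\sigma_{d,m+1}^2/\sigma_{d,m}^2=(d-m)/(d+m+2)<1$, and the asymptotic statement follows from Stirling's formula. □

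**Proof of Lemma 9.** (a) The operator $\mathcal B_{n+1}$ is injective and $\mathcal B_{n+1}\Lambda=\mathcal B_n$. Lemma 8 thus gives $\Lambda h_{n,m}=(\sigma_{n,m}/\sigma_{n+1,m})h_{n+1,m}$, and the square of this ratio is $a_m$. The statements about $\Lambda^\top$ follow by orthonormality.

(b) We use the standard argument for banded matrices (cf. Benzi and Golub 1999). By Jackson's theorem (DeVore and Lorentz 1993), for each $r$ there is a $K_r$ such that, for every $d\ge0$, some polynomial of degree at most $d$ is within $K_r(2+d)^{-r}$ of $\psi$ on $[0,2]$. For $i\ne j$, take $d=|i-j|-1$. A polynomial of this degree in a tridiagonal matrix has a zero $(i,j)$ entry. By (a), the spectra of $A$ and $\tilde A$ lie in $[0,2]$, so the approximation error bounds the $(i,j)$ entries of $\psi(A)$ and $\psi(\tilde A)$. The diagonal entries are bounded by $\max|\psi|$.

(c) For fixed $j-k$,

$$A_{jj}=\frac{j^2+(n+1-j)^2}{(n+1)^2}\to1-2v,\qquad A_{j,j+1}=\frac{(j+1)(n+1-j)}{(n+1)^2}\to v.$$

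For a fixed power $r$, the entry $(A^r)_{kk}$ is a sum over closed paths of length $r$. It converges to the constant Fourier coefficient of $(1-2v+2v\cos\omega)^r$, which is $\mathcal I[a^r]$. The Weierstrass approximation theorem extends this to continuous $\psi$. □

**Proof of Lemma 10.** Let $\epsilon_n=\sup_F|E_F\Delta|$. The product $E_F(\Delta)\,E_F(\sum_jz_jD_j)$ is exponentially small. By (2), it is enough to show that $E_F(\Delta z_{N(t)})$ is exponentially small, uniformly in $F\in\mathcal P_M$ and $t\in[0,M]$.

Let $u_0=F(t)$. If $u_0\in\{0,1\}$, then $N(t)$ is constant and the claim is immediate. Otherwise, let $F^-$ and $F^+$ be $F$ conditioned on $X\le t$ and on $X>t$. Set $F^u=uF^-+(1-u)F^+\in\mathcal P_M$, so that $F^{u_0}=F$.

Under $F^u$, the conditional law of the sample given $N(t)=j$ does not depend on $u$. Let $\zeta_j$ be the conditional mean of $\Delta$ under this law. Then $\mathcal B_n\zeta(u)=E_{F^u}\Delta$, so $|\mathcal B_n\zeta|\le\epsilon_n$ on $[0,1]$. Let $\Pi_d$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the polynomials in $j$ of degree at most $d$. By Lemma 8,

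$$\|\Pi_d\zeta\|\le\epsilon_n/\sigma_{n,d}.\tag{13}$$

Since $j$ is the mode of the binomial law with parameters $n$ and $j/n$, we have $b_{n,j}(j/n)\ge1/(n+1)$. Therefore $|\zeta_j|\le(n+1)E_{F^{j/n}}|\Delta|$, which gives $\|\zeta\|\le e^{o(n)}$.

Let $b$ be the vector with entries $b_{n,j}(u_0)$, so that $\|b\|\le1$. By Lemma 8, $\langle b,h_{n,m}\rangle=\sigma_{n,m}L_m(u_0)$. Because $\sum_{m\le n}(2m+1)=(n+1)^2$,

$$\|b-\Pi_db\|\le(n+1)\sigma_{n,d}.\tag{14}$$

Let $d_1=s'n+O(1)$ be an integer bound on the degree of $z$, and let $d_2=\lfloor(s''-s')n/2\rfloor$. Take products of vectors entrywise. Then $z\,\Pi_{d_2}b$ is a polynomial of degree at most $d_1+d_2$, so

$$E_F(\Delta z_{N(t)})=\langle\zeta,zb\rangle=\langle\Pi_{d_1+d_2}\zeta,\ z\,\Pi_{d_2}b\rangle+\langle\zeta,\ z(b-\Pi_{d_2}b)\rangle.$$

By (13), (14), and Lemma 8, the two terms are bounded in absolute value by

$$\exp\Big\{-n\Big[J(s'')-J\Big(\frac{s'+s''}2\Big)\Big]+o(n)\Big\}\quad\text{and}\quad\exp\Big\{-nJ\Big(\frac{s''-s'}2\Big)+o(n)\Big\}.$$

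Both bounds are exponentially small, and neither depends on $F$ or $t$. □

**Proof of Proposition 5.** Localization follows from Lemma 9(b), because $\Lambda$ is bidiagonal with entries in $[0,1]$. In particular, $\hat\pi_{w^\chi}$ is uniformly bounded. By Lemma 9(a), $w^\chi$ is a combination of those $h_{n,m}$ with $a_m>1-s_2^2$, and these have $m\le s_2n+O(1)$.

Next, $\Lambda w^\chi=\beta_n\chi(A)e_k$ and $\phi_n=\beta_n\mathcal B_{n+1}e_k$. Lemmas 8 and 9(a) give

$$\phi_n-\mathcal B_nw^\chi=\beta_n\sum_{m=0}^{n+1}[1-\chi(a_m)]\,h_{n+1,m}(k)\,\sigma_{n+1,m}L_m.$$

Only terms with $m\ge s_1n-O(1)$ are nonzero, and $|h_{n+1,m}(k)|\le1$. The right side is thus at most $e^{-nJ(s_1)+o(n)}$ in absolute value on $[0,1]$. By (3), the estimators belong to $\mathcal E(J(s_1))$.

Integrating the same identity over $[0,1]$ gives

$$\sum_jw_j^\chi=\frac{(n+1)\beta_n}{n+2}+o(1)\to v.$$

By Lemma 9(c),

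$$\|w^\chi\|^2=\beta_n^2\big[A\psi(A)^2\big]_{kk}\to v^2\,\mathcal I[\chi^2/a].\tag{15}$$

Lemma 7 completes the proof. □

**Proof of Proposition 6.** Choose $s_1<s_2<s_3<s_4<1$ with $s_3<s_\rho$. Let $\chi_1$ be an $(s_1,s_2)$-cutoff and let $\chi_2$ be an $(s_3,s_4)$-cutoff, so that $\chi_1\le\chi_2$. Set $\hat\pi^\circ=\hat\pi_{w^{\chi_2}}$ and $\Delta=\hat\pi_n-\hat\pi^\circ$. Both sequences of estimators belong to $\mathcal E(J(s_3))$, so $\Delta$ satisfies the hypotheses of Lemma 10 with $s''=s_3$. We may assume that $\Delta$ has finite variance under $F$, since otherwise the mean squared error is infinite.

Let $\Gamma=(1-\chi_1)(\tilde A)$, and let $g$ be as in (10). Write $\hat\pi^\circ=Z_1+Z_2$, where

$$Z_1=\sum_j\big[\chi_1(\tilde A)g-pw^{\chi_1}\big]_jD_j,\qquad Z_2=\sum_j\big[\Gamma g-p(w^{\chi_2}-w^{\chi_1})\big]_jD_j.$$

By Lemma 9(a) and Proposition 5, the weights in $Z_1$ form a polynomial in $j$ of degree at most $s_2n+O(1)$. Their Euclidean norm is $O(\sqrt n)$. Lemma 10, with $s'=s_2$, gives $\mathrm{Cov}(Z_1,\Delta)=o(n^{-2})$. Also, $2\,\mathrm{Cov}(Z_2,\Delta)+\mathrm{Var}(\Delta)\ge-\mathrm{Var}(Z_2)$, and the bias of $\hat\pi^\circ$ is exponentially small. Consequently,

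$$\mathrm{MSE}_F(\hat\pi_n)\ge\mathrm{Var}(\hat\pi^\circ+\Delta)\ge\mathrm{MSE}_F(\hat\pi^\circ)-\mathrm{Var}(Z_2)+o(n^{-2}).\tag{16}$$

We next show that $n\Gamma g$ is localized. Since $a_0,a_1\ge1$, the matrix $\Gamma$ annihilates affine functions of the index. Fix a row $j$, and subtract from $g$ the affine function that agrees with $g$ on the side of $nq$ containing $j$. The difference vanishes on that side. At an index $i$ on the other side, it has absolute value $p|i-nq|/n\le p|i-j|/n$, and there $|i-j|\ge|j-nq|$. By Lemma 9(b), for every $r$,

$$n\,|(\Gamma g)_j|\le pK_r\sum_{i:\,|i-j|\ge|j-nq|}(1+|i-j|)^{1-r}.$$

This proves the claim, and in particular $\|\Gamma g\|=O(1/n)$.

Lemma 7 and the computation in (15), applied to $\chi_2-\chi_1$, now give

$$n^2\,\mathrm{Var}(Z_2)\to\lambda_F^2\,\mathcal I[(\chi_2-\chi_1)^2/a].$$

Combining this with (16) and Proposition 5,

$$\liminf_{n\to\infty}\mathrm{Excess}_F(\hat\pi_n)\ge\mathcal I\Big[\frac{\chi_2^2-(\chi_2-\chi_1)^2}a\Big]-1.$$

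The numerator is nonnegative everywhere, and it equals $1$ when $a\ge1-s_1^2$. □

**Proof of Theorem 3.** We have

$$1-4v\sin^2(\omega/2)=\cos^2(\omega/2)+(1-2q)^2\sin^2(\omega/2).$$

The substitution $y=\tan(\omega/2)$ therefore shows that $\mathcal I[I_{a\ge1-s_\rho^2}/a]=V(\rho)$.

Part (a) follows from Proposition 6 by letting $s_1\uparrow s_\rho$ and using monotone convergence.

For part (c), Lemma 4 shows that $\hat\pi^*$ is uniformly bounded on $\mathcal P_M$. Theorem 2 and Stirling's formula then place it in $\mathcal E(\rho_{\max})$. Lemmas 4 and 7 give the limit. Since $s_{\rho_{\max}}=1$, Equation (7) gives $V(\rho_{\max})=1/|1-2q|$.

For part (b), first suppose that $\rho<\ln2$. Apply Proposition 5 with $s_1=s_\rho$ and with $s_2$ so close to $s_1$ that $\mathcal I[\chi^2/a]\le V(\rho)+\varepsilon$. If instead $\rho\ge\ln2$ and $V(\rho)<\infty$, then $q\ne1/2$ and $V(\rho)=V(\rho_{\max})$, so part (c) applies. □

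**Proof of Proposition 7.** The spacings of an exponential sample of size $n$ satisfy $E(D_j)=\mu/(n-j)$. Applying this with sample size $n+1$ in Theorem 1 gives the naive bias $pk\mu/[n(n+1)]$, and here $k=nq$. The formula for $\hat\pi_{\rm SW}$ follows by summing expected spacings. In Lemma 6 we have $k'=k$ and $\nu_n=v$, so cross validation subtracts $pq\mu/n$ on average. This gives the third formula.

For the last formula, substitute $u=F(t)$ in Proposition 1 to obtain

$$\mathrm{Bias}_F(\hat\pi^*)=(-1)^{n+k}p\mu C_n\int_0^1uP_{n-1}(u)\,du.$$

For even $d$, the function $\cos(d\arccos x)$ is even and has integral $2/(1-d^2)$ over $[-1,1]$. With $d=n-1$, this gives $\int_0^1uP_{n-1}(u)\,du=-4^{1-n}/[n(n-2)]$. Since $n$ is odd, the formula follows. □

**Proof of Proposition 8.** The first equality is Theorem 1, because $F$ is constant between consecutive integers. Write $\phi_n(u)=(k/n)(1-u)b_{n,k}(u)$. Stirling's formula gives $\phi_n(q)\sim\sqrt{v/(2\pi n)}$.

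Since $F(x)\to1$, the values of $F(x)$ other than $q$ are bounded away from $q$. For these values, Hoeffding's inequality gives $\phi_n(F(x))\le[1-F(x)]e^{-\gamma n}$ for large $n$, with $\gamma>0$ independent of $x$. Summing, and using $\sum_x[1-F(x)]=E(X)<\infty$, completes the proof. □
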